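# On the Hardness of Minimum Sum of Diameters Clustering in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Minimum Sum of Diameters (MSD) problem asks for a partition of $n$ points into at most $k$ clusters whose diameters have the smallest possible sum. Its counterpart for radii is solvable in polynomial time in Euclidean space of any fixed dimension. Behsaz and Salavatipour suspected that Euclidean MSD is nevertheless NP-hard. We prove that it is NP-hard in $\mathbb{R}^3$, and hence in every higher dimension. The hardness persists when singleton clusters are forbidden, and when the algorithm may open $k\,n^{1-\epsilon}$ clusters to match the best cost of $k$ clusters. We do not settle the planar case. We also show that the polynomial time solvability of metric MSD for constant $k$ is special to the exponent one: for every $p>1$, minimizing the sum of the $p$-th powers of the diameters is NP-hard for $k=3$.

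## 1 Introduction

A natural way to measure a clustering is to add up the sizes of its clusters. Given a set $V$ of $n$ points in a metric space and an integer $k$, the Minimum Sum of Diameters (MSD) problem is to partition $V$ into at most $k$ sets $V_i$ minimizing $\sum_i \mathrm{diam}(V_i)$. Replacing diameters by radii gives the Minimum Sum of Radii (MSR) problem.

These problems resist the usual geometric hardness proofs. Such proofs lay out many similar gadgets in a small region, and here one large cluster covers the region more cheaply than the gadgets do. For MSR, this observation leads to an exact polynomial time algorithm in every fixed dimension [12]. Whether Euclidean MSD is equally tractable was asked by Doddi *et al.* [9] in 2000. Behsaz and Salavatipour [4] gave a polynomial time approximation scheme (PTAS) in the plane and suspected that the exact problem is NP-hard.

### 1.1 Related Work

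In general metrics, Doddi *et al.* [9] proved that approximating MSD within a factor below 2 is NP-hard. Their reduction is from Clique, and its solutions consist of one large cluster and many singletons. Charikar and Panigrahy [7] gave the first constant factor approximations for MSR and MSD. Recently, Grandoni, Gupta and Yadav [14] obtained a randomized PTAS for MSR, and hence a $(2+\epsilon)$-approximation for MSD. In doubling metrics, which include Euclidean spaces of fixed dimension, MSD has a PTAS [2].

Hansen and Jaumard [15] solved MSD exactly for $k=2$, and Capoyleas *et al.* [6] did so for constant $k$ in the plane. Behsaz and Salavatipour [4] gave an $n^{O(k^2)}$ time algorithm for general metrics, later improved to $n^{O(k)}$ [3] and $n^{k+O(1)}$ [13]. For the sum of the $p$-th powers of the diameters, Banerjee *et al.* [3] proved hardness for $k=3$ when $p>\log_2 3$.

Gibson *et al.* [11] proved that MSR is NP-hard in planar graph metrics and in doubling metrics. In Euclidean space of fixed dimension they solved it in polynomial time, assuming that costs can be compared [12]. Banerjee *et al.* [3] proved a lower bound for Euclidean MSD in unbounded dimension. We know of no published NP-hardness proof for MSD in a fixed dimension.

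The closest geometric results concern a single cluster. Finding a largest subset of diameter at most one is polynomial in the plane [8], and NP-hard in logarithmic dimension [1] and in $\mathbb{R}^4$ [5]. Bonamy *et al.* [5] also found an obstacle to such reductions in $\mathbb{R}^3$: the graph joining the pairs at distance more than one never contains two disjoint odd cycles with no edge between them.

### 1.2 Our Results

Our main result separates the two objectives in three-dimensional space.

**Theorem 1** *The MSD problem is NP-hard for points with integer coordinates in $\mathbb{R}^3$ with Euclidean distances.*

Singleton clusters drive the reduction of [9], and they are identified in [4] as the source of difficulty for MSR on unweighted graphs. One might therefore hope to escape Theorem 1 by forbidding small clusters or by relaxing the bound $k$. The following stronger form shows that neither helps.

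**Theorem 2** *Fix $0<\epsilon<1$. Given $n$ points in $\mathbb{Z}^3$ and integers $k$ and $T$, it is NP-hard to distinguish between the following cases.*

1. *There is a partition into at most $k$ clusters, each with at least $n^{1-\epsilon}$ points, of cost at most $T-1$.*
2. *Every partition into at most $k\,n^{1-\epsilon}$ clusters has cost at least $T+1$.*

Coordinates are written in binary. Because of the gap between the two cases, the hardness does not come from comparing sums of square roots.

Our last result lowers the threshold $\log_2 3$ of [3] to 1. This is best possible by the exact algorithm of [4].

**Theorem 3** *For every fixed $p>1$, it is NP-hard to partition a metric space into three clusters minimizing the sum of the $p$-th powers of their diameters. Moreover, this problem has no PTAS unless* **P** = **NP**.

The proof of Theorem 2 runs as follows. Each vertex of a bipartite grid graph becomes a tiny regular polygon, and the two sides of the graph lie near opposite poles of a sphere. One main cluster of diameter one takes an independent set of these polygons, and we pay for the others. So far this is bipartite Vertex Cover, which is easy. The main new ingredient is a gadget that imposes an exclusive-or constraint on two vertices of the *same* side. It uses a second large cluster that almost touches the main one, so the obstacle of [5] does not apply.

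Gadgets of equal size could all be absorbed by a single enlargement of the main cluster. We therefore give each gadget its own scale, an idea that Gibson *et al.* [11] used for MSR. The two states of a gadget must then have the same cost to exponential precision, however many clusters are freed at the smaller scales. Regular polygons give this guarantee with polynomially many points.

Section 2 contains the facts we need about polygons and the problem we reduce from. Section 3 builds the gadget, and Section 4 proves Theorems 1 and 2. Section 5 proves Theorem 3, and Section 6 lists open questions.

## 2 Preliminaries

The *cost* of a family of sets is the sum of their diameters. Throughout Sections 2–4, $N$ is a size parameter, $\kappa$ is an upper bound on the number of clusters, and
$$M=2\kappa N^5 .$$
Asymptotic notation refers to $N\to\infty$ and is uniform in all other parameters. We assume that $N$ exceeds a suitable absolute constant.

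**Definition 1** A *ring of width $w$* is the vertex set of a regular $M$-gon inscribed in a circle of diameter $w$.

Since $M$ is even, a ring of width $w$ has diameter $w$. The next lemma shows that splitting it saves nothing.

**Lemma 1** *Let $Q$ be a ring of width $w$.*

*(a) A set of diameter $\delta<w$ contains at most $1+M\delta/(2w)$ points of $Q$.*

*(b) A cover of $Q$ by at most $\kappa$ sets either has a set of diameter at least $w$, or costs at least $3w/2$. In both cases it costs at least $w$.*

**Proof.** Number the points of $Q$ cyclically, and assume that the set in (a) contains point $0$. Let $h$ be the largest cyclic distance between two of its points in $Q$. Then $w\sin(\pi h/M)\le\delta<w$, so $h+1\le M/2$ and $\delta\ge 2wh/M$. All its points in $Q$ have indices in $[-h,h]$. For $1\le i\le h$, the indices $i$ and $i-h-1$ are at cyclic distance $h+1$, so the set contains at most one of them. Hence it has at most $h+1$ points of $Q$, which proves (a).

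If every set in the cover has diameter below $w$, then by (a) its cost is at least $2w(1-\kappa/M)\ge 3w/2$. ■

**Lemma 2** *Let $L$ be a ring of width $80$, and let $U$ be its translate by $60$ perpendicular to its plane. Then $L\cup U$ has diameter $100$, and every cover of $L\cup U$ by at most $\kappa$ sets costs at least $100$.*

**Proof.** The diameter is $\sqrt{80^2+60^2}=100$, and the $2M$ points split into $M$ pairs at this distance. Suppose that a cover costs less than $100$. At most one of its sets has diameter $60$ or more, and this set contains at most one point of each pair. So at least $M$ points lie in sets of diameter below $60$. Each such set meets at most one of the two rings. By Lemma 1(a), these sets cost at least $160(1-\kappa/M)>100$, a contradiction. ■

We call a point of $\mathbb{Z}^2$ *even* or *odd* according to the sum of its coordinates.

**Definition 2** An instance of *Switched Grid Cover* consists of a set $W\subseteq\{0,\dots,N\}^2$, a set $S=\{\sigma_1,\dots,\sigma_m\}\subseteq W$ of even vertices called *switches*, and an integer $0\le q\le|W|$. Let $H$ be the graph on $W$ that joins the points at distance one. Each switch must have exactly two neighbors in $H$, on opposite sides of it. They are its *terminals*, and different switches have no common terminal. A vertex that is neither a switch nor a terminal is *ordinary*. The question is whether $H-S$ has a vertex cover that contains exactly one terminal of each switch and at most $q$ ordinary vertices.

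**Proposition 1** *Switched Grid Cover is NP-hard, with $N$ given in unary.*

**Proof.** Vertex Cover is NP-hard on planar graphs $G$ of maximum degree three [10]. Such a graph can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths [18]. Magnify the drawing by a factor of $8$, and let $W$ be the set of integer points on it. Then $H$ is a subdivision of $G$ in which each edge $f$ has become a path whose length $\ell_f$ is a multiple of $8$. On each such path, make the vertex at distance $4$ from one of its ends a switch. The requirements of Definition 2 hold, and each terminal has exactly one neighbor in $H-S$, which is ordinary.

Let $H'$ be obtained from $H-S$ by joining the two terminals of each switch. In $H'$, the edge $f$ is subdivided $\ell_f-2$ times. Subdividing an edge twice raises the vertex cover number by exactly one [16]. Therefore
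$$\mathrm{vc}(H')=\mathrm{vc}(G)+\sum_f(\ell_f-2)/2 .$$
If a vertex cover of $H'$ contains both terminals of a switch, one of them can be replaced by its ordinary neighbor. So the smallest $q$ for which the answer is yes equals $\mathrm{vc}(H')-m$. ■

## 3 The Exclusive-Or Gadget

### 3.1 The Construction

The gadget has two parameters, $D\ge N^{10}$ and $\mu\in[N^{-2}/3,\,N^{-2}]$. Here $D$ is the intended diameter of the main cluster. Put
$$\lambda=120/\mu^2=\Theta(N^4),\qquad X=120/\mu=\Theta(N^2).$$
Then $\lambda^2/D=o(1)$ and $\lambda\kappa/M=o(1)$, and
$$\mu X=120,\qquad \frac{X^2}{2\lambda}=\frac{\lambda\mu^2}{2}=60. \tag{1}$$

We use coordinates $(x,y,z)$, with $z$ vertical. The *near part* of the gadget consists of five rings. The first three are horizontal.

- $P$ has center $(0,0,0)$ and width $1000$.
- $L$ has center $(X,0,1)$ and width $80$.
- $U=L+(0,0,60)$.

Let $c$ be the point of the positive $z$-axis at distance $\lambda/2+110$ from all points of $P$. Its height is $\lambda/2+110-o(1)$. The other two near rings lie on the sphere with center $c$ and diameter $\lambda$.

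- $Y$ has center $c$ and width $\lambda$, and lies in the plane $x=0$.
- $A=\{v^*:v\in P\}$, where $v^*$ is the point of the sphere farthest from $v$.

Thus $\|v-v^*\|=\lambda+110$ exactly. The set $A$ is a horizontal ring centered on the $z$-axis, with width $1000-o(1)$ and height $\lambda+110-o(1)$. We call $Y\cup A$ the *lid*.

There are also three *far rings* $F_0,F_1,F_2$. The ring $F_i$ has center $D_i\mathbf{n}_i$ and is perpendicular to the unit vector $\mathbf{n}_i$.

| Ring | $\mathbf{n}_i$ | $D_i$ | Width |
|---|---|---|---|
| $F_0$ | $(0,0,-1)$ | $D-2$ | $3\lambda$ |
| $F_1$ | $(\mu,0,-\sqrt{1-\mu^2})$ | $D+118$ | $60$ |
| $F_2$ | $(-\mu,0,-\sqrt{1-\mu^2})$ | $D-2$ | $50$ |

**Lemma 3** *Up to an additive $o(1)$, the distance between any point of a row ring and any point of a column ring is as follows. Blank entries are not needed.*

| | $P$ | $L$ | $U$ | $A$ |
|---|---|---|---|---|
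| $F_0$ | $D-2$ | $D-1$ | $D+59$ | $D+\lambda+108$ |
| $F_1$ | $D+118$ | $D-1$ | | $D+\lambda+168$ |
| $F_2$ | $D-2$ | $D+119$ | $D+179$ | |
| $A$ | | $\lambda+169$ | $\lambda+109$ | |

*Moreover, a near point at height $z$ is at distance $D+z-2+o(1)$ from every point of $F_0$.*

**Proof.** Let $v$ be a near point and let $f\in F_i$. The component of $f-v$ perpendicular to $\mathbf{n}_i$ has length $O(\lambda)$. Hence
$$\|f-v\|=D_i-\langle v,\mathbf{n}_i\rangle+O(\lambda^2/D).$$
This gives the last claim. Together with (1), it also gives the first three rows. Here we use that $x$ varies by $O(1)$ on each column ring, so that $\mu x$ varies by $o(1)$. For the entry $(F_1,A)$, we use $(\lambda+110)\sqrt{1-\mu^2}=\lambda+50+o(1)$.

For the last row, (1) shows that for $h=O(1)$,
$$\sqrt{(\lambda+h)^2+(X+O(1))^2}=\lambda+h+60+o(1). \tag{2}$$
Apply this with $h=109+o(1)$ for $L$ and $h=49+o(1)$ for $U$. ■

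### 3.2 The Two States

The main cluster can take $P$ by giving up $F_1$, or take $L$ by giving up $F_2$. In the first case, $L\cup U$ needs a cluster of its own. In the second case, the lid must stretch to reach $P$, and then it covers $U$ at no further cost.

**Lemma 4** *For each $i\in\{1,2\}$, the gadget can be partitioned into a set $K_i$ of diameter at most $D$ that is disjoint from $F_i$, and at most three other sets of total cost $\lambda+160$. All these sets are unions of rings.*

**Proof.** Take $K_1=F_0\cup F_2\cup P$ and $K_2=F_0\cup F_1\cup L$. Any two far points are within $O(\mu D)$ of each other. So by Lemma 3, both sets have diameter at most $D$.

For $i=1$, the other sets are $F_1$, $Y\cup A$ and $L\cup U$. Their diameters are $60$, $\lambda$ and $100$.

For $i=2$, the other sets are $F_2$, of diameter $50$, and $Y\cup A\cup P\cup U$. We check that the latter has diameter $\lambda+110$. This is the largest distance between $P$ and the lid, and $P\cup U$ has diameter $X+O(1)<\lambda$. It remains to consider $u\in U$ and a point $v$ of the lid. Their $x$-coordinates differ by $X+O(1)$. Their projections onto the plane $x=0$ are within $\lambda/2+49+o(1)$ and $\lambda/2$ of $c$, respectively. By (2), $\|u-v\|\le\lambda+109+o(1)$. ■

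We now show that there is no better way to cover the gadget, even if the main cluster grows. The lower bound on $t$ below has no error term. This is what will let us combine gadgets of very different sizes.

**Lemma 5** *Let $K\subseteq\mathbb{R}^3$ have diameter $D+e$, where $e\ge0$. Let $\mathcal{C}$ be a family of at most $\kappa$ subsets of the gadget that covers all its points outside $K$, and let $t$ be the cost of $\mathcal{C}$. Suppose that*
$$e+t\le\lambda+162. \tag{3}$$
*Then $K$ meets exactly one of $F_1$ and $F_2$, and $t\ge\lambda+160$.*

**Proof.** The near part and the three far rings are at mutual distances $\Omega(\mu D)=\Omega(N^8)$. So each set of $\mathcal{C}$ lies within one of these four parts. By Lemma 1(b), if $K$ misses a far ring, then the sets within that ring cost at least its width. In particular, (3) forces $K$ to meet $F_0$. By Lemma 3, every near point of $K$ then has height at most $e+3$.

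*Step 1: $K$ misses $A$.* Suppose that $K$ meets $A$. If it also meets $F_1$, then $e\ge\lambda+167$. If it does not, then $t\ge60$, while the entry $(F_0,A)$ gives $e\ge\lambda+107$. Both cases contradict (3).

*Step 2: some set of $\mathcal{C}$ in the near part has diameter at least $\lambda$.* By Step 1 and Lemma 1(b) applied to $A$, we have $t\ge999$. So (3) gives $\lambda-e\ge837$.

On the circle through $Y$, consider the arc of length $2(\lambda-e)<\pi\lambda$ centered at the highest point. All its points have height at least $e+109$, so none is in $K$. The arc contains at least $2(\lambda-e)M/(\pi\lambda)-1$ points of $Y$. If all the sets covering them had diameter below $\lambda$, then Lemma 1(a) would give
$$t\ \ge\ \frac4\pi(\lambda-e)-\frac{2\lambda(\kappa+1)}{M}.$$
This implies $e+t\ge\lambda+(4/\pi-1)\cdot837-o(1)>\lambda+200$, contradicting (3).

*Step 3: the reach of this set.* Call the set $\Gamma$, and let its diameter be $\lambda+g$, where $g\ge0$. Let $t_{\mathrm{near}}$ be the cost of the other sets in the near part, and let $t_{\mathrm{far}}$ be the cost of the sets in the far rings. Then (3) becomes
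$$e+g+t_{\mathrm{near}}+t_{\mathrm{far}}\le162. \tag{4}$$
By Lemma 1(a), the sets of $\mathcal{C}$ other than $\Gamma$ cover at most $\kappa+162M/1998<M/4$ points of $A$. The same bound holds for $P$. Hence $\Gamma$ contains more than three quarters of $A$. If $K$ misses $P$, then $\Gamma$ also contains more than three quarters of $P$, and so it contains a pair $v,v^*$. Together with the last row of Lemma 3, this gives three facts.

- If $K$ misses $P$, then $g\ge110$.
- If $\Gamma$ meets $U$, then $g\ge108$.
- $\Gamma$ misses $L$, since otherwise $g\ge168$.

Also, if $K\cup\Gamma$ misses one of the rings $L$ and $U$, then $t_{\mathrm{near}}\ge80$ by Lemma 1(b).

*Step 4: the four cases.*

(i) *$K$ misses both $F_1$ and $F_2$.* Then $t_{\mathrm{far}}\ge110$. If $K$ meets $U$, then $e\ge58$ because of $F_0$. If $\Gamma$ meets $U$, then $g\ge108$. Otherwise $t_{\mathrm{near}}\ge80$. Each possibility violates (4).

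(ii) *$K$ meets both $F_1$ and $F_2$.* If $K$ meets $P$, then $e\ge117$, and covering $U$ requires $e\ge178$ or $g\ge108$ or $t_{\mathrm{near}}\ge80$. If $K$ misses $P$, then $g\ge110$, and covering $L$ requires $e\ge118$ or $t_{\mathrm{near}}\ge80$. Again each possibility violates (4).

(iii) *$K$ meets $F_1$ and misses $F_2$.* Then $t_{\mathrm{far}}\ge50$. If $K$ met $P$, we would have $e\ge117$, violating (4). So $g\ge110$, and $t\ge\lambda+110+50$.

(iv) *$K$ meets $F_2$ and misses $F_1$.* Then $t_{\mathrm{far}}\ge60$. If $K$ met $L\cup U$, we would have $e\ge118$. If $\Gamma$ met $U$, we would have $g\ge108$. Both violate (4). So the other sets cover all of $L\cup U$, and Lemma 2 gives $t_{\mathrm{near}}\ge100$. Hence $t\ge\lambda+100+60$.

Only cases (iii) and (iv) can occur, and the lemma holds in both. ■

## 4 NP-Hardness of Euclidean MSD

### 4.1 The Point Set

Let $(W,S,q)$ be an instance of Switched Grid Cover. We may increase $N$ freely. Put
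$$\tau=N^{-2},\qquad R=\frac12+\frac{3\tau^2}{32},\qquad s_j=N^{-10j},\qquad \omega=s_{m+1}.$$
For $a\in[0,N]^2$, let $\nu(a)$ be the unit vector in the direction $(\tau a_1,\tau a_2,1)$. Since $\tau N=o(1)$, the angle between $\nu(a)$ and $\nu(b)$ is $(1+o(1))\,\tau\|a-b\|$.

We first choose some points called *sites*, each labeled by a vertex of $W$. A vertex $a\in W\setminus S$ has one site, which is $R\nu(a)$ if $a$ is even and $-R\nu(a)$ if $a$ is odd.

Now consider a switch $\sigma_j$ with terminals $b$ and $b'$, both of which are odd. Let $u_j$ be the unit vector bisecting $\nu(b)$ and $\nu(b')$, and let $\alpha_j=(1+o(1))\tau$ be its angle with each of them. Since $\sigma_j$ is the midpoint of $b$ and $b'$, the angle between $u_j$ and $\nu(\sigma_j)$ is $O(\tau^2)$. Define
$$\mu_j=R\sin\alpha_j=\Big(\frac12+o(1)\Big)\tau,\qquad r_j=\sqrt{1-\mu_j^2}-R\cos\alpha_j=\frac12+\frac{\tau^2}{32}+o(\tau^2).$$
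The switch has two sites, $o_j=r_ju_j$ and $o_j-u_j=-(1-r_j)u_j$. The vectors from $o_j$ to the sites of the two terminals are
$$-\sqrt{1-\mu_j^2}\;u_j\pm\mu_jw_j \tag{5}$$
for a unit vector $w_j$ perpendicular to $u_j$.

Every site is within $o(1)$ of one of the poles $(0,0,\pm\frac12)$, and we call it *upper* or *lower* accordingly. Distinct sites are at least $\tau/3$ apart.

**Lemma 6** *Consider an upper site and a lower site. If their labels are adjacent in $H-S$, their distance is $1+\tau^2/16+o(\tau^2)$. If their labels are distinct and not adjacent in $H$, their distance is at most $1-\tau^2/16+o(\tau^2)$.*

**Proof.** Write the sites as $ru$ and $-r'u'$, where $u$ and $u'$ are unit vectors at an angle $\theta=o(1)$, and $0<r,r'\le R$. Their distance is at most $2R\cos(\theta/2)$, with equality when $r=r'=R$. This bound decreases with $\theta$, and for $\theta=O(\tau)$ it equals $1+3\tau^2/16-\theta^2/8+o(\tau^2)$. In the first case, $r=r'=R$ and $\theta=(1+o(1))\tau$. In the second case, $\theta\ge(\sqrt2-o(1))\tau$. ■

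The point set $V$ is the union of the following rings.

1. A ring $Z$ of width $1$, centered at the origin in the plane $z=0$.
2. For each ordinary vertex, a horizontal ring of width $\omega$ centered at its site.
3. For each switch $\sigma_j$, a gadget with parameters $D=1/s_j$ and $\mu=\mu_j$, scaled by $s_j$. We move it rigidly so that its origin goes to $o_j$, the vector $\mathbf{n}_0$ goes to $-u_j$, and $\mathbf{n}_1,\mathbf{n}_2$ go to the two vectors (5).

Write $\lambda_j=120/\mu_j^2$. The near part of gadget $j$ lies at the site $o_j$, its ring $F_0$ lies at $o_j-u_j$, and its rings $F_1$ and $F_2$ lie at the sites of the two terminals. We regard $F_1$ and $F_2$ as the rings of these terminals, so that every vertex of $H-S$ has a ring. Each point of $V\setminus Z$ is within $O(N^4s_1)=o(\tau^2)$ of its site. Finally, let
$$k=1+3m+q,\qquad B=1+\sum_{j=1}^m(\lambda_j+160)s_j+q\omega .$$

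### 4.2 Correctness

**Lemma 7** *If $(W,S,q)$ is a yes-instance, then $V$ can be partitioned into at most $k$ unions of rings with cost at most $B$.*

**Proof.** Let $C$ be the vertex cover. The ring of each ordinary vertex in $C$ forms its own cluster. In each gadget we apply Lemma 4, choosing $i$ so that $F_i$ is the ring of the terminal in $C$. The main cluster $K$ consists of $Z$, the rings of the ordinary vertices outside $C$, and the set $K_i$ of each gadget. It suffices to show that $\mathrm{diam}(K)\le1$.

Points of $Z$ are within distance $1$ of each other and within $1/\sqrt2+o(1)$ of all other points. Two points near the same pole are within $o(1)$. So consider two points of $K$, one at an upper site and one at a lower site. If the labels are distinct and not adjacent in $H$, the distance is below $1$ by Lemma 6. The labels cannot be adjacent in $H-S$, because $C$ is a vertex cover. The upper label is always even, so the only remaining case is that it is a switch, and the lower label is the same switch or one of its terminals. Then both points lie in the same gadget, and Lemma 4 bounds their distance by $s_jD=1$. ■

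**Lemma 8** *If $V$ has a partition into at most $\kappa$ clusters of cost less than $B+\omega$, then $(W,S,q)$ is a yes-instance.*

**Proof.** We have $B+\omega=1+o(\tau^2)$. By Lemma 1(b) applied to $Z$, some cluster $K$ has diameter $1+\eta$ with $\eta\ge0$. Both $\eta$ and the diameter of every other cluster are $o(\tau^2)$. So every other cluster lies within $Z$ or at a single site.

Among the clusters other than $K$, let $t_j$ be the cost of those in gadget $j$, and let $t_0$ be the cost of those in the rings of ordinary vertices. Then
$$\eta+t_0+\sum_{j=1}^m t_j<\sum_{j=1}^m(\lambda_j+160)s_j+(q+1)\omega. \tag{6}$$

We prove by induction on $j$ that $t_j\ge(\lambda_j+160)s_j$, and that $K$ meets the ring of exactly one terminal of $\sigma_j$. Suppose that this holds for gadgets $1,\dots,j-1$. Subtracting their costs from (6) gives
$$\eta+t_j<(\lambda_j+160)s_j+\sum_{i>j}(\lambda_i+160)s_i+(q+1)\omega .$$
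The last two terms add up to $O(N^4s_{j+1})=o(s_j)$. After scaling by $1/s_j$, condition (3) therefore holds, and Lemma 5 gives both claims for gadget $j$.

Let $C$ be the set of vertices of $H-S$ whose rings are missed by $K$. We have shown that $C$ contains exactly one terminal of each switch. It is a vertex cover of $H-S$ by Lemma 6, because $\eta=o(\tau^2)$. Finally, (6) now gives $t_0<(q+1)\omega$. Each ordinary vertex of $C$ contributes at least $\omega$ to $t_0$ by Lemma 1(b), so there are at most $q$ of them. ■

**Proof of Theorems 1 and 2.** Choose $\kappa=N^{\lceil11/\epsilon\rceil}$. There are $O(N^2)$ rings, so $|V|\le\kappa N^8$, which is polynomial in $N$. Since $k\le N^3$, we have
$$k\,|V|^{1-\epsilon}\le N^{11}\kappa^{1-\epsilon}\le\kappa\le M. \tag{7}$$

It remains to make the coordinates integral. Scale $V$ by $\Lambda=100M/\omega$, and replace each point by an integer point within distance $1$ of it. Let $n\le|V|$ be the number of resulting points, and let $T$ be an integer within $M$ of $\Lambda B+50M$. The number $\Lambda$ has polynomially many bits. All our quantities are explicit expressions in arithmetic operations, square roots, and sines and cosines of rational multiples of $\pi$. So the integer points and $T$ can be computed in polynomial time. Rounding changes the cost of any family of at most $\kappa$ sets by at most $2\kappa\le2M$.

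For a yes-instance, take the partition of Lemma 7. Before scaling, two points of the same ring or of different clusters are at least $2\omega/M$ apart, so they remain distinct after rounding. We obtain at most $k$ clusters, each with at least $M\ge n^{1-\epsilon}$ points. Their cost is at most $\Lambda B+2M\le T-1$.

For a no-instance, a partition of the integer points into at most $k\,n^{1-\epsilon}$ clusters pulls back to a partition of $V$, which has at most $\kappa$ clusters by (7). By Lemma 8, the partition of the integer points costs at least $\Lambda(B+\omega)-2M\ge T+1$.

Together with Proposition 1, this proves Theorem 2, which implies Theorem 1. ■

## 5 Powers of Diameters with Constant k

The algorithm of [4] rests on the fact that two overlapping clusters can be merged without increasing the cost. For $p>1$ this fails, and a third, much smaller cluster then suffices to make the problem hard.

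**Proof of Theorem 3.** Since $p>1$, we can fix a rational $0<\gamma<1/2$ with $(2\gamma)^p\le\min\{\gamma,\ 2^p-2\}$. We reduce from Not-All-Equal 3-SAT [17]. Take two copies of the given formula on disjoint variables.

The metric space contains two sets $Q_1$ and $Q_2$ of four points each, and one point for each literal. For each clause $(\ell_1,\ell_2,\ell_3)$ it also contains two *test points*. We say that each literal *conflicts* with its negation, that the first test point conflicts with $\ell_1$ and $\neg\ell_2$, and that the second conflicts with $\ell_2$ and $\neg\ell_3$. The distances are

- $2$ between $Q_1$ and $Q_2$;
- $1+\gamma$ between conflicting points;
- $2\gamma$ between the two test points of one clause, and $\gamma$ between any other two test points;
- $1$ for every other pair.

This is a metric. A triangle with at most one test point has all its sides in $[1,2]$. A triangle with three test points has all its sides in $[\gamma,2\gamma]$. A triangle with two test points has one side in $[\gamma,2\gamma]$ and two sides in $[1,1+\gamma]$.

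Suppose that the formula has a not-all-equal assignment. Put $Q_1$ and the true literals in one cluster, and $Q_2$ and the false literals in a second. Each clause has a test point whose conflicting literals lie in the same cluster, and we put this point in the other one. The remaining test points form a third cluster of diameter at most $\gamma$. The objective is at most $2+\gamma^p$.

Conversely, suppose that a solution has objective below $2+(2\gamma)^p\le2^p$. Then no cluster meets both $Q_1$ and $Q_2$. One cluster contains two points of $Q_1$ and a second contains two points of $Q_2$, so each of them contributes at least $1$. It follows that each contributes less than $1+\gamma$ and contains no conflicting pair. It also follows that the third cluster has diameter below $2\gamma$.

The third cluster therefore contains at most one literal. So in one copy of the formula, all literals lie in the first two clusters, and this defines a truth assignment. Every clause of this copy has a test point outside the third cluster. The literals that conflict with it lie in the same cluster, so $\ell_1\ne\ell_2$ or $\ell_2\ne\ell_3$.

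Hence it is NP-hard to distinguish an optimum of at most $2+\gamma^p$ from an optimum of at least $2+(2\gamma)^p$. ■

## 6 Concluding Remarks

We proved that Euclidean MSD is NP-hard in every dimension from three on, even without small clusters and with many extra clusters. Thus, unless **P** = **NP**, the exact algorithm of [12] for radii has no analogue for diameters in these dimensions.

The question of [4] concerns the plane in particular, and our proof does not answer it there. The reduction draws a grid on the sphere of directions, and in the plane this sphere is only a circle. Our instances also have an exponential ratio between their largest and smallest distances, so we do not obtain strong NP-hardness or rule out a fully polynomial time approximation scheme in $\mathbb{R}^3$. Finally, it would be interesting to know whether Theorem 3 holds in a Euclidean space of fixed dimension.
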